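# The Worst-Case Cost of Bayesian Phylogenetic Inference: $n^{O(n)}k^{1+\delta}$ Time for Reversible Models and Standard Priors, and a Conditional $n^{\Omega(n)}$ Lower Bound

Claude

*Autonomous unpublished manuscript*

*Abstract.*—Monte Carlo methods recover the phylogenetic posterior in the limit, but this does not say how much computation the problem requires. We determine its worst-case cost up to a constant in the exponent, subject to a standard complexity hypothesis. Fix a reversible substitution model with rational rates and a coalescent, Yule or uniform–exponential prior. For every alignment of $n$ taxa and $k$ sites, we compute the marginal likelihood and clade probabilities deterministically to relative error $\varepsilon$, and sample the posterior within total variation $\varepsilon$, in time $n^{3n}k\,(\log(nk/\varepsilon))^{O(n)}$. For fixed $\varepsilon,\delta>0$ this is at most $n^{O(n)}k^{1+\delta}$, however multimodal the likelihood is. Conversely, the randomized Exponential Time Hypothesis makes a factor $n^{\Omega(n)}$ necessary for any algorithm that is polynomial in $k$. Under the strong form of that hypothesis the factor is $n^{(1-o(1))n}$, essentially the number of topologies. Both lower bounds hold even for independent sites drawn from a distribution within total variation $n^{-c}$ of a clock-like star tree with long branches, for any fixed $c$. [Bayesian inference; computational complexity; marginal likelihood; sequential Monte Carlo.]

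Bayesian phylogenetic inference requires a sum over topologies and, for each topology, an integral over branch lengths. Bouchard-Côté et al. (2012) introduced PosetSMC, a sequential Monte Carlo (SMC) method that does both by growing a population of forests. Their aims were to keep up with growing alignments and to obtain reliable marginal likelihoods. They proved consistency as the number of particles tends to infinity. They left the user free to choose the proposal and the *extension*, the function that scores incomplete trees.

Later work widened the class of posets (Wang et al. 2015), bounded the effective sample size of an online variant (Dinh et al. 2018), replaced merging by annealing (Wang et al. 2020), and learned the proposals (Moretti et al. 2021). A basic question lies behind these efforts: on an arbitrary alignment, how little computation could the best possible method use?

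The known bounds are far apart. The likelihood on a single topology can have several maxima, and even curves of maxima (Chor et al. 2000). Local Markov chains can need time exponential in $k$ with only five taxa (Mossel and Vigoda 2006). A guarantee for all data can be obtained from a quadrature grid, or from a monomial expansion like that of Lin et al. (2009) for mixture models, but the exponent of $k$ then grows with $n$. Summing over ancestral sequences is exponential in $k$. In the other direction, maximum likelihood is NP-hard (Chor and Tuller 2006; Roch 2006). This leaves room for a recursion over clades that would run in time $2^{O(n)}k^{O(1)}$ and avoid almost all topologies.

We close this gap up to a constant in the exponent. Our main result, Theorem 4, is an algorithm for reversible models and standard priors whose cost is almost linear in $k$ and is $n^{O(n)}$ in the number of taxa. It assumes nothing about the data. To our knowledge, no earlier algorithm with a worst-case guarantee has an exponent of $k$ that is independent of $n$. Theorem 6 then shows, under randomized exponential time hypotheses, that the dependence on $n$ has the right form. This remains so under a molecular clock and when the model is almost correct.

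Several ingredients come from other areas:

- Approximating the logarithm of a zero-free partition function by a Taylor polynomial is the method of Barvinok (2016).
- Evaluating a normalizing constant through a differential equation is the idea of the holonomic gradient method (Nakayama et al. 2011). Our reduction of moments is an elementary relative of Griffiths–Dwork reduction, for which Bostan et al. (2013) give single-exponential bounds.
- We sum series by binary splitting (Chudnovsky and Chudnovsky 1988).
- Storing about $\log n$ Boolean variables in the position of one object follows Lokshtanov et al. (2011) and Kim and Gonçalves (2013).

After fixing notation, we describe the algorithm and then the lower bounds. The longer proofs are in two appendices.

## Background and Notation

Let $X$ be a set of $n\ge4$ taxa and $\mathcal A$ a finite alphabet with at least two states. Fix an irreducible reversible rate matrix $Q$ on $\mathcal A$ with rational entries and stationary distribution $\mu$. The Jukes–Cantor, Kimura and general time-reversible models with fixed rational parameters are examples. Write $M_s=e^{sQ}$. The eigenvalues of $Q$ are real, and we let $-\lambda$ be the largest nonzero one.

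A tree $t$ with branch lengths gives a probability $p_t(y)$ to each site pattern $y\in\mathcal A^X$. For an alignment $y^1,\dots,y^k$ and a prior $\Pi$, the likelihood and marginal likelihood are

$$L(t)=\prod_{j=1}^k p_t(y^j),\qquad Z=\int L\,\mathrm d\Pi .$$

The likelihood does not depend on the root. For a split $S$ of $X$, let $x_S(t)$ be the length of the corresponding edge in the unrooted tree, or zero if there is no such edge. We use the L1 distance $\|t-t'\|=\sum_S|x_S(t)-x_S(t')|$. Total variation distance is written $\mathrm{TV}$.

The algorithm applies to the following priors, where $\alpha>0$ is a fixed rational number.

**Assumption 1** The prior draws a *skeleton* $T$ uniformly, together with independent exponential coordinates $x_1,\dots,x_d$, in one of two ways.

(a) *Nonclock.* The skeleton is an unrooted binary topology. The $d=2n-3$ coordinates are its branch lengths and have rate $\alpha$.

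(b) *Clock.* The skeleton is a rooted binary topology with ranked internal nodes. The $d=n-1$ coordinates are the waiting times between successive mergers. With $i$ lineages present, the rate is $\alpha\binom i2$ (coalescent) or $\alpha i$ (Yule).

In both cases, each branch length is a sum of coordinates. The lower bounds need only a weaker condition.

**Assumption 2** There is a constant $a_0$ such that, for every clock tree $t'$ of height at most $n$ (polytomies allowed) and every $s\in(0,1)$,

$$\Pi\{t:\|t-t'\|\le s\}\ge\exp\{-(n/s)^{a_0}\}.$$

Assumption 1 implies Assumption 2. To see this, refine $t'$ to a skeleton and let each coordinate increase by at most $s/(4n^2)$. The resulting box lies in the ball, and the prior density on it is at least $e^{-O(n^4)}$.

We use the versions for bounded-error randomized algorithms of two hypotheses on satisfiability with $N$ variables (Impagliazzo and Paturi 2001). The *Exponential Time Hypothesis* (ETH) says that, for some $c_0>0$, 3-SAT cannot be solved in time $O(2^{c_0N})$. The *Strong Exponential Time Hypothesis* (SETH) says that, for every $\vartheta>0$, there is a clause width $q_0$ for which $q_0$-SAT cannot be solved in time $O(2^{(1-\vartheta)N})$.

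Running times count bit operations. Implied constants may depend on $Q$, on the prior, and on other parameters declared fixed.

## Integration over Branch Lengths

### Overview

A quadrature grid must resolve the peaks of the likelihood, which become narrower as $k$ grows. The log likelihood is much better behaved, since increasing $k$ changes its amplitude but not the scale on which it varies. We therefore use boxes whose relative size does not depend on $k$. On each box, we replace the log posterior density by a polynomial $f$ of logarithmic degree.

The function $e^f$ may still have many sharp peaks and ridges in a box, and we integrate it without locating them. After a small perturbation of the exponent, finitely many moments of $e^{\beta f}$ satisfy a closed linear differential equation in $\beta$. They are known at $\beta=0$, and their power series can be summed at $\beta=1$.

### Algorithm Description

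Let $\varepsilon\in(0,1/2)$ and $\ell=\log(nk/\varepsilon)$. For each skeleton, do the following.

1. Restrict every coordinate to an interval $[x_{\min},x_{\max}]$ with $\log(x_{\max}/x_{\min})=O(\ell)$.
2. Cut this interval at the powers of two, and cut each piece into $\Theta(n)$ equal parts. Products of these parts are called *cells*.
3. On each cell, compute the Taylor polynomial of degree $O(\ell)$ of the log of prior density times likelihood.
4. Integrate the exponential of this polynomial by Proposition 3 below.

Adding the results gives $Z$ and the mass of each skeleton. To sample, choose a skeleton and a cell in proportion to their computed masses. Then bisect the cell repeatedly, choosing a half in the same way each time. Finish with a uniform point of the last box.

In the language of PosetSMC, the nested boxes are partial states. Their extension is, to high accuracy, the posterior mass of their completions, so one particle suffices.

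### Theoretical Guarantees

**Proposition 3** *Let $f$ be a polynomial in $d$ variables of total degree at most $D$, where $D\ge2$. Suppose that its coefficients are multiples of $2^{-b}$ of absolute value at most $2^b$, and that $|f|\le H$ on $[0,1]^d$, where $H\ge2$. Then $\int_{[0,1]^d}e^f$ can be computed deterministically to relative error $\varepsilon$ in time*

$$H\,D^{O(d)}\,\bigl(b+\log(H/\varepsilon)\bigr)^{O(1)}.$$

**Theorem 4** *Under Assumption 1, for every alignment, $Z$ and the posterior probability of every topology and clade can be computed deterministically to relative error $\varepsilon$ in time*

$$n^{3n}\,k\,\bigl(\log(nk/\varepsilon)\bigr)^{O(n)}. \tag{1}$$

*In the same time one can draw a tree, with branch lengths, whose law is within total variation $\varepsilon$ of the posterior. For every fixed $\delta>0$, the bound (1) is at most $n^{O(n)}k^{1+\delta}\varepsilon^{-\delta}$.*

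Both statements are proved in Appendix 1.

## Lower Bounds

### Overview

Let $t_0$ be the star tree whose branches all have length $\tau=\lceil(2/\lambda)\log n\rceil$, and put $p_0=p_{t_0}$. We perturb $p_0$ twice.

The first perturbation makes the expected log likelihood prefer trees that group the taxa into small clusters, with all admissible groupings exactly tied. The second, much smaller perturbation breaks the tie according to a prescribed cost. It works because summing over the state at the center of the star makes the log likelihood nonadditive across clusters. This produces interactions of arbitrarily high order between disjoint clades.

### Encoding Constraints

Take $X=[G]\times[r]\times[m]$, so that $n=Grm$. We call the three coordinates of a taxon its *color*, *role* and *index*. A *cluster* is a set of $r$ taxa with the same color and distinct roles. A *packing* $\sigma$ is a partition of $X$ into clusters. A tree *displays* $\sigma$ if each cluster of $\sigma$ is one side of a split of the tree.

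Taxa of role 1 are *landmarks*. For any other taxon $i$, let $\sigma(i)\in[m]$ be the index of the landmark in its cluster. A *constraint* of width $w$ is an event

$$\{\sigma(i_1)=j_1,\ \dots,\ \sigma(i_w)=j_w\},$$

where $i_1,\dots,i_w$ are nonlandmarks of distinct colors. Given a list of constraints, with repetitions allowed, $\operatorname{cost}(\sigma)$ is the number of listed events that occur.

**Proposition 5** *Let Assumption 2 hold. Fix integers $r\ge5$ and $q_0\ge1$, and constants $a,c>0$. There are integers $q\ge q_0$, $a'$ and $a''$ such that the following holds for large $n=Grm$ with $G>2q$, where $\gamma=n^{-a'}$.*

*Take any list of at most $n^a$ constraints of width at most $q_0$ that avoid the last $2q$ colors. There is a site distribution $P$ with $\mathrm{TV}(P,p_0)\le n^{-c}$ that, given the list, can be sampled in polynomial time up to error $2^{-n}$. For $k\ge n^{a''}$ independent sites from $P$, with probability $1-o(1)$:*

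*(a) the trees that display a packing of minimum cost have posterior probability $1-o(1)$;*

*(b) for numbers $z_*$ and $\gamma'\ge\gamma$ that do not depend on the list,*

$$\Bigl|k^{-1}\log Z-z_*+\gamma'\min_\sigma\operatorname{cost}(\sigma)\Bigr|\le\gamma/25 .$$

The proof is in Appendix 2.

### Theoretical Guarantees

Fix $\delta\in(0,1)$ and consider three weak forms of Bayesian inference:

- **(I)** estimate $\log Z$ within $k^{1-\delta}$, with probability at least $2/3$;
- **(II)** draw a topology from a law within total variation $1/2$ of its posterior;
- **(III)** given any split, estimate its posterior probability within $1/4$, with probability at least $2/3$.

**Theorem 6** *Let Assumption 2 hold and fix $c>0$. Suppose that an algorithm performs one of these tasks, with probability at least $9/10$ over the data, whenever the sites are independent draws from a distribution within total variation $n^{-c}$ of $p_0$.*

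*Under randomized SETH, it cannot run in time $n^{(1-\vartheta)n}k^{O(1)}$ for any $\vartheta>0$. Under randomized ETH, there is a $c_1>0$ such that it cannot run in time $n^{c_1n}k^{O(1)}$.*

*Proof.* Take a $q_0$-CNF formula on $N$ variables and a small $\epsilon_0>0$. The sparsification lemma (Impagliazzo et al. 2001) writes it, in time $2^{\epsilon_0N}N^{O(1)}$, as a disjunction of at most $2^{\epsilon_0N}$ such formulas with $O(N)$ clauses each. Branch on the $\lfloor\epsilon_0N\rfloor$ most frequent variables of each formula. This leaves at most $2^{2\epsilon_0N}$ formulas in which every variable occurs at most $f_0=O(1)$ times. We treat each of them separately.

*Placing the variables.* Put $G=\lceil\log^2N\rceil$ and $b=\lfloor(1-1/r)\log_2m\rfloor$, and divide the variables into blocks of at most $b$. We assign the blocks to distinct nonlandmarks outside the last $2q$ colors. We use at most $\lfloor(1-1/r)m\rfloor$ taxa of any given color and role, and blocks that share a clause must receive different colors.

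A block shares clauses with at most $f_0q_0b$ other blocks. A greedy assignment therefore succeeds if

$$\lceil N/b\rceil\le(G-2q-f_0q_0b-1)(r-1)\lfloor(1-1/r)m\rfloor .$$

Choose the least such $m$. Then $m=N^{1-o(1)}$, and

$$N=(1+o(1))(1-1/r)^3\,n\log_2n. \tag{2}$$

*The constraints.* For each taxon $i$ carrying a block and each $j\in[m]$, draw an independent uniform label $v_i(j)\in\{0,1\}^b$. A packing assigns the values $v_i(\sigma(i))$ to that block. For each clause, list as constraints all tuples of indices for its blocks that make the clause false. A packing of cost zero then gives a satisfying assignment.

Conversely, fix a satisfying assignment. Within each color and role, match the taxa carrying blocks, one at a time, to unused indices with the correct label. At least $m/r$ indices are unused at each step, so a step fails with probability at most

$$(1-2^{-b})^{m/r}\le\exp(-m^{1/r}/r).$$

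Hence a packing of cost zero exists with probability $1-o(1)$.

*Using the algorithm.* Generate data by Proposition 5, with $k$ a sufficiently large polynomial in $n$.

For task (I), require $k^{-\delta}\le\gamma/100$. Run the algorithm on data from our list and on data from the empty list, taking medians over independent repetitions. The estimates of $k^{-1}\log Z$ differ by at most $\gamma/10$ if the minimum cost is zero, and by at least $9\gamma/10$ otherwise.

For task (II), read the packing from the sampled topology and check the resulting assignment. If the formula is satisfiable, this succeeds with probability bounded away from zero.

For task (III), we use the isolation lemma (Mulmuley et al. 1987). It says that if $u$ elements receive independent uniform weights in $[4u]$, any given nonempty family of subsets has a unique lightest member with probability at least $3/4$. Repeat each clause constraint $5n^3$ times. Add each constraint $\{\sigma(i)=j\}$ outside the last $2q$ colors with an independent uniform multiplicity in $[4n^2]$. If the formula is satisfiable, then with probability at least $3/4-o(1)$ all optimal packings satisfy it and agree outside the last $2q$ colors. Querying the polynomially many cluster splits, with repetition, recovers this common part. We then check the assignment.

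With $O(N)$ repetitions for each formula, the total error probability is below $1/3$. An algorithm running in time $n^{\kappa_1n}k^{O(1)}$ thus solves $q_0$-SAT in time

$$2^{\,(2\epsilon_0+\kappa_1(1-1/r)^{-3}+o(1))N},$$

by (2). If $\kappa_1=1-\vartheta$, we can choose $r$ and $\epsilon_0$, independently of $q_0$, so that the exponent is below $(1-\vartheta/2)N$. This contradicts SETH. Taking $q_0=3$, $r=5$, and small $\kappa_1$ and $\epsilon_0$ contradicts ETH. □

A run of PosetSMC with $K$ particles makes $O(nK)$ proposals and weight evaluations, which gives the following consequence.

**Corollary 7** *Under Assumption 2 and randomized SETH, no PosetSMC algorithm with polynomial-time proposals and weights meets the requirement of Theorem 6 with $K\le n^{(1-\vartheta)n}k^{O(1)}$ particles, for any $\vartheta>0$ and any extension.*

For the nonclock prior, the exponent in Theorem 6 is exact on the data for which it is proved.

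**Proposition 8** *Under Assumption 1(a) there is a constant $a$ with the following property. For $k\ge n^a$ independent sites from any $P$ with $\mathrm{TV}(P,p_0)\le n^{-16}$, all three tasks can be performed, with probability $1-o(1)$ over the data, in time $(2n-5)!!\,k(\log k)^{O(n)}$. For $k$ polynomial in $n$, this is $n^{(1+o(1))n}$.*

## Discussion

The two kinds of growth in phylogenetic data have very different worst-case costs. For a fixed number of taxa, longer alignments can be handled in almost linear time, even when they make Markov chains mix exponentially slowly. Additional taxa impose a factorial cost under the stated hypotheses, and no efficiently computable extension removes it. Polynomial guarantees for SMC must therefore assume something about the data. Closeness of the site distribution to some tree, within a fixed inverse power of $n$, is not a sufficient assumption.

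The results have limits. The algorithm is a complexity bound and is not intended for practical use. We treat finite alphabets and a fixed rate matrix, so Brownian likelihoods are not covered. The hard data lie near a star with branches of length $\Theta(\log n)$, and they do not conflict with the speedups that Bouchard-Côté et al. (2012) observed on their data. For arbitrary alignments of polynomial length, our bounds place the exponent of $n^n$ between 1 (under SETH) and 3. We have not determined its exact value.

## Appendix 1

### Proof of Proposition 3

Put $U=\lceil8d/\varepsilon\rceil$ and

$$W(z,\beta)=\beta f(z)+\frac1{(D+1)U}\sum_{i=1}^dz_i^{D+1}.$$

A face $F$ of the cube is obtained by fixing some coordinates, possibly none or all, at 0 or 1. For a polynomial $g$, let $\langle g\rangle_F(\beta)=\int_Fg\,e^W$, where the integral is over the free coordinates. On the whole cube, $\langle1\rangle(1)$ is within a factor $e^{\varepsilon/8}$ of the desired integral.

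*Reduction of moments.* If coordinate $i$ is free in $F$, integration by parts gives

$$\langle z_i^Dg\rangle_F=U\bigl(\langle g\rangle_{F_1}-\langle g\rangle_{F_0}-\langle\partial_ig\rangle_F-\beta\langle g\,\partial_if\rangle_F\bigr), \tag{3}$$

where $F_0$ and $F_1$ are the subfaces $z_i=0$ and $z_i=1$. Since $\deg\partial_if<D$, every polynomial on the right has smaller total degree than $z_i^Dg$.

Call a moment *basic* if its integrand is a monomial in the free coordinates with all exponents below $D$. There are $(D+2)^d$ basic moments. Any other monomial moment can be lowered in degree, either by substituting the value of a fixed coordinate or by (3).

Put $R=(d+1)D$. By induction, each monomial moment of degree $j\le R$ is a linear combination of basic moments. The coefficients are polynomials in $\beta$ of degree at most $j$, with common denominator $2^{bj}$. Their total absolute coefficient sum is at most

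$$\bigl[U\bigl(2+R+D(D+1)^d2^b\bigr)\bigr]^j .$$

There are at most $3^d\binom{R+d}d=D^{O(d)}$ such moments. We can therefore tabulate these expressions exactly, in order of degree, in time $D^{O(d)}(b+\log U)^{O(1)}$.

*The differential equation.* Let $\mathbf m(\beta)=\sum_j\mathbf m_j\beta^j$ be the vector of basic moments, an entire function of $\beta$. Differentiation multiplies an integrand by $f$, which leaves its degree at most $R$. The table thus gives rational matrices $A_0,\dots,A_R$ with $\mathbf m'=\sum_lA_l\beta^l\,\mathbf m$. Equivalently,

$$(j+1)\,\mathbf m_{j+1}=\sum_{l=0}^RA_l\,\mathbf m_{j-l}, \tag{4}$$

where $\mathbf m_j=0$ for $j<0$.

The $j$th Taylor coefficient of $\langle1\rangle$ is at most $2H^j/j!$ in absolute value, and $\langle1\rangle(1)\ge e^{-H}$. Hence $J=O(H+\log(1/\varepsilon))$ terms give relative error $\varepsilon/4$.

*Summation.* Equation (4) updates the vector $(\mathbf m_j,\dots,\mathbf m_{j-R},\sum_{i\le j}\mathbf m_i)$ by a rational matrix of order $D^{O(d)}$. Over a common denominator, its entries have $b'=(dD+b+\log(H/\varepsilon))^{O(1)}$ bits.

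Multiply the $J$ update matrices exactly along a balanced binary tree. A product of $j$ of them has entries of $O(jb')$ bits. With fast integer multiplication, the total cost is $JD^{O(d)}(b'+\log J)^{O(1)}$.

It remains to apply the product to $\mathbf m_0$, for which $O(Jb')$ bits of $\mathbf m_0$ suffice. Each entry of $\mathbf m_0$ is a product of $d$ numbers of the forms

$$1,\qquad e^{1/((D+1)U)},\qquad \sum_{j\ge0}\frac1{j!\,((D+1)U)^j\,(a+1+j(D+1))}\quad(0\le a<D).$$

The series involved have factorially decreasing terms whose successive ratios are rational in $j$. The same balanced multiplication evaluates them within the stated time. □

### Proof of Theorem 4

It suffices to obtain errors $O(\varepsilon)$. Fix a skeleton, and let $I(x)$ be the likelihood times the prior density of the coordinates.

*Truncation.* Put $q_*=\max_a|Q(a,a)|$. Entrywise, $M_s$ is at least $e^{-q_*s}$ times the identity, so $M_{x+s}\ge e^{-q_*s}M_x$. Increasing one coordinate by $s$ therefore multiplies $I$ by at least $e^{-O(n^2ks)}$.

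Translate the slab $\{x_i<x_{\min}\}$ by the multiples of $x_{\min}$ up to $1/(n^2k)$. The translates are disjoint, and each has at least a constant times the mass of the slab. So the slab carries a fraction $O(n^2kx_{\min})$ of $\int I$. We take $x_{\min}$ to be a power of two of order $\varepsilon/(n^3k)$.

On $[1,2]^d$ every site has probability at least $e^{-O(n)}$, so $\int I\ge e^{-O(nk+n^3)}$. Since $L\le1$, the region where some coordinate exceeds $x_{\max}$ contributes at most $de^{-\alpha x_{\max}}$. A suitable power of two $x_{\max}=O(nk+n^3+\ell)$ makes this a fraction at most $\varepsilon$.

*A zero-free neighborhood.* There is a constant $C_0$ such that, for all states $a,a'$, all $s>0$ and all complex $s'$ with $|s'-s|\le s/2$,

$$\left|\frac{M_{s'}(a,a')}{M_s(a,a')}-1\right|\le C_0\frac{|s'-s|}s. \tag{5}$$

To prove this, it is enough to bound $s\,|(QM_{s'})(a,a')|/M_s(a,a')$.

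- On compact ranges of $s$, the bound follows from continuity and positivity.
- As $s\to0$, the entire function $M_s(a,a')$ is asymptotic to a positive multiple of $s^j$ for some $j\ge0$. Its derivative at $s'$ is $O(s^{j-1})$.
- As $s\to\infty$, the denominator tends to $\mu(a')$. The derivative is $O(e^{-\lambda s/2})$, because $Q$ is diagonalizable with real eigenvalues.

Choose the cells so that a cell with lower corner $\bar x$ has widths $w_i\le\bar x_i/(C_1n)$, and write $x_i=\bar x_i+w_iz_i$. For complex $z$ with all $|z_i|\le2$, each branch length changes by a relative amount at most $2/(C_1n)$.

At $z=0$, a site probability is a sum of positive terms, each containing at most $2n$ transition probabilities. By (5), its relative change is at most

$$\bigl(1+2C_0/(C_1n)\bigr)^{2n}-1\le\tfrac12$$

if $C_1$ is a large enough constant. Thus $g(z)=\log(I(x)/I(\bar x))$ is holomorphic on this polydisc. Each site contributes at most 1 to $|g|$, and the prior contributes $O(n^3x_{\max})$. So $|g|\le H$ for some $H=n^{O(1)}k\ell$.

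*Polynomial approximation.* Apply Cauchy's estimate to $s\mapsto g(sz)$. The homogeneous part of $g$ of degree $j$ is then at most $H2^{-j}$ on $[0,1]^d$. Truncation at a degree $D=O(\ell)$ gives uniform error at most $\varepsilon$. The coefficients are bounded by $H$, and rounding them to $b=O(\ell+d\log D)$ binary places adds error at most $\varepsilon$.

To compute them, run the pruning algorithm (Felsenstein 1981) on power series truncated at degree $D$, and then take logarithms. This uses $kD^{O(d)}$ arithmetic operations. Precision of $(n\ell)^{O(1)}$ bits suffices: each site needs polynomially many series operations, and its constant term is at least $e^{-O(n\ell)}$.

Proposition 3 now gives the integral of $I$ over the cell, to relative error $O(\varepsilon)$, in time $k\,\ell^{O(n)}$.

*Counting.* Each skeleton has $(O(n\ell))^d$ cells. In the nonclock case there are at most $(2n)^n$ skeletons and $d<2n$. In the clock case there are at most $n^{2n}$ skeletons and $d<n$. Both cases give (1). Each skeleton's mass has relative error $O(\varepsilon)$, and so does any sum of these masses.

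*Sampling.* The argument applies equally to subboxes of a cell. Cauchy's estimate gives $|\partial_ig|\le H$ on $[0,1]^d$. After $O(d\ell)$ bisections, cycling through the coordinates, $g$ varies by at most $\varepsilon$ on the remaining box. Computing the mass at each bisection to relative error $\varepsilon/(d\ell)$ gives total variation error $O(\varepsilon)$, within the time (1).

The last assertion follows from $\ell^{j}\le(j/\delta)^je^{\delta\ell}$, applied with $j=O(n)$. □

## Appendix 2

Throughout, $n$ is large and $\mathbb E_0$ denotes expectation under $p_0$. Let $\mathcal B=\{t:\|t-t_0\|\le1\}$. Derivatives are taken in the branch lengths of a binary topology, with zero lengths allowed, so every topology contains $t_0$. Norms of vectors are L1 norms.

### The Likelihood near the Star

**Lemma 9** *There are constants $C\ge1$ and $\kappa_0>0$ such that, with $\kappa=\kappa_0n^{-10}$:*

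*(a) On $\mathcal B$, $p_t(y)=(1+O(1/n))\prod_i\mu(y_i)$. The partial derivatives of $\log p_t(y)$ of orders one to three are bounded by $C$, and $\log p_t(y)$ is $C$-Lipschitz.*

*(b) For every tree, $\mathrm{TV}(p_t,p_0)^2\ge\kappa\min(1,\|t-t_0\|^2)$.*

*(c) At $t_0$, $\mathbb E_0(\partial_u\log p_t)^2\ge\kappa\|u\|^2$ for every direction $u$ in every binary topology.*

*Proof.* (a) A pendant edge has length $s\ge\tau-1$, so $M_s(a,a')=\mu(a')(1+O(n^{-2}))$. Averaging over the internal states gives the first claim.

Differentiation replaces $M_s$ by $Q^jM_s$ on at most three edges. These matrices have bounded absolute row sums, so the derivative of $p_t(y)$ is $O(\prod_i\mu(y_i))$. This bounds the derivatives of the logarithm.

Finally, any $t,t'\in\mathcal B$ are joined within $\mathcal B$ by a path of length $\|t-t'\|$. First shrink each internal edge of $t$ to the smaller of its lengths in the two trees, and then move linearly to $t'$.

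(b) Choose $\psi$ with $Q\psi=-\lambda\psi$ and $\sum_a\mu(a)\psi(a)^2=1$. Then

$$\mathbb E_t[\psi(y_i)\psi(y_j)]=e^{-\lambda d_t(i,j)},$$

where $d_t$ is path length. For a vector $u$ on the edges, let $u(i,j)$ be its sum along the path from $i$ to $j$. Each coordinate of $u$ is half a signed sum of at most four such path sums. Hence some pair has $|u(i,j)|\ge\|u\|/(4n)$.

Take $u=t-t_0$ and note that $e^{-2\lambda\tau}=\Theta(n^{-4})$. The expectations of the bounded function $\psi(y_i)\psi(y_j)$ under $p_t$ and $p_0$ differ by $\Omega(n^{-5}\min(1,\|u\|))$.

(c) Differentiating the same identity gives

$$\mathbb E_0[\psi(y_i)\psi(y_j)\,\partial_u\log p_t]=-\lambda e^{-2\lambda\tau}u(i,j).$$

Now apply the Cauchy–Schwarz inequality. □

### Making All Packings Optimal

Name two states 0 and 1, chosen so that $Q(0,1)>0$. For $u\in\{0,1\}^X$, put

$$V(u)=(|u|-r)^2+\sum u_iu_j,$$

where the sum is over pairs of distinct taxa with different colors or equal roles. This nonnegative integer vanishes exactly on the indicators of clusters. Define

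$$g(u)=\frac{|u|(|u|-1)(n-|u|)(n-|u|-1)}{r(r-1)(n-r)(n-r-1)}\bigl(1-n^{16}V(u)V(\mathbf 1-u)\bigr).$$

Since $g(u)=g(\mathbf 1-u)$, we may regard $g$ as a function of splits. It is 0 on constant vectors and pendant splits, 1 on cluster splits, and at most $-n^{11}$ on all other splits.

Write $g$ in multilinear form as $\sum_{|J|\le8}g_J\prod_{i\in J}u_i$. Put $\varphi=M_\tau^{-1}\mathbf 1_{\{0\}}$ and

$$h(y)=\frac1{2\mu(0)|Q(0,0)|}\sum_Jg_J\prod_{i\in J}\varphi(y_i).$$

Then $|h|\le B$ for some $B=n^{O(1)}$ with $B\ge1$.

Given the state $a$ at distance $\tau$ above leaf $i$, the mean of $\varphi(y_i)$ is $\mathbf 1[a=0]$. Add length $s$ to the split $S$ in $t_0$. Exactly one end of the added segment is in state 0 with probability $2\mu(0)(1-M_s(0,0))$. The mean of $h$ under the new tree is therefore $g(S)(1-M_s(0,0))/|Q(0,0)|$. Consequently,

$$\mathbb E_0h=0,\qquad \partial_S\,\mathbb E_th\big|_{t=t_0}=g(S). \tag{6}$$

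Let $\eta=n^{-a_1}$. The integer $a_1$ is taken large enough for the finitely many conditions below. Each compares $\eta$ with a power of $n$ that does not depend on $\eta$. Define the probability distribution $P_1=p_0(1+\eta h)$ and the function

$$F_1(t)=\mathbb E_{P_1}\log(p_t/p_0).$$

**Lemma 10** *There are numbers $\tau_*$, $b_*$ and $F_*$ with*

$$|\tau_*-\tau|\le4\eta/\kappa,\qquad \eta/(Cn)\le b_*\le4\eta/\kappa,\qquad F_*\ge\eta^2/(2C)$$

*that have the following property. Let $t_\sigma$ be the clock tree in which each cluster of $\sigma$ is joined to a center by an edge of length $b_*$, and all pendant edges have length $\tau_*$. Then $\|t_\sigma-t_0\|\le4\eta/\kappa$ and $F_1(t_\sigma)=F_*$ for every $\sigma$. Moreover, every $t\in\mathcal B$ with $F_1(t)\ge0$ satisfies, for some $\sigma$,*

$$F_1(t)\le F_*-\tfrac\kappa8\|t-t_\sigma\|^2 . \tag{7}$$

*Proof.* Write $v=t-t_0$ and $R_0=\kappa/(4C)$. Lemma 9 and Pinsker's inequality give

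$$F_1(t)\le-2\kappa\|v\|^2+C\eta B\|v\|$$

on $\mathcal B$. For small $\eta$, this is negative when $\|v\|\ge R_0$.

By (6), $\partial_SF_1(t_0)=\eta g(S)$. If $\|v\|\le R_0$ and $\eta B\le R_0$, Lemma 9(a,c) gives

$$\partial_u^2F_1(t)\le(-\kappa+C\|v\|+C\eta B)\|u\|^2\le-\tfrac\kappa2\|u\|^2. \tag{8}$$

In this region, therefore,

$$F_1(t)\le\eta\sum_Sv_Sg(S)-\tfrac\kappa4\|v\|^2\le\eta\|v\|-\tfrac\kappa4\|v\|^2 . \tag{9}$$

So $F_1(t)\ge0$ implies $\|v\|\le4\eta/\kappa$.

Given such a $t$, contract its internal edges that are not cluster splits, obtaining $t'$. Along the segment from $t'$ to $t$, the derivative in each of these edges is at most $-\eta n^{11}+4C\eta/\kappa\le-\eta$. Hence

$$F_1(t)\le F_1(t')-\eta\|t-t'\|\le F_1(t')-\tfrac\kappa4\|t-t'\|^2. \tag{10}$$

As $n>2r$, distinct clusters with compatible splits are disjoint. The clusters of $t'$ therefore extend to a packing $\sigma$. Consider the compact convex set of trees within $R_0$ of $t_0$ whose internal splits belong to $\sigma$. By (8), $F_1$ has a unique maximizer $t_\sigma$ on this set, and

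$$F_1(t')\le F_1(t_\sigma)-\tfrac\kappa4\|t'-t_\sigma\|^2 .$$

The function $F_1$ is invariant under permutations of colors, of roles, and of the indices within any one color and role. These act transitively on packings, so $F_*=F_1(t_\sigma)$ does not depend on $\sigma$. Together with (10), this proves (7).

The stabilizer of a packing is transitive on its clusters and on the taxa. By uniqueness, $t_\sigma$ has a single internal length $b_*$ and a single pendant length $\tau_*$.

Adding one cluster edge of length $\eta/C$ to $t_0$ shows that $F_*\ge\eta^2/(2C)$. This gives $\|t_\sigma-t_0\|\le4\eta/\kappa$. Finally, (9) gives $F_*\le\eta b_*n/r$, and hence the lower bound on $b_*$. □

### Interactions between Clusters

For $Y\subset X$, let $y^Y$ be the pattern equal to 1 on $Y$ and 0 elsewhere.

**Lemma 11** *There is a constant $q\ge\max(q_0,2)$ with the following property. If $|Y|=2q$, and $Y$ meets $w$ clusters of $\sigma$ in two taxa and all other clusters in at most one, then $\log p_{t_\sigma}(y^Y)$ is a function $\Phi(w)$ of $w$ alone. The difference*

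$$\Delta=\sum_{w=0}^q(-1)^{q-w}\binom qw\Phi(w)$$

*has a fixed sign for large $n$, and $|\Delta|\ge n^{-O(1)}$.*

*Proof.* For a pendant length $s$ and $j=0,1,2$, put $f_j(a)=M_s(a,0)^{r-j}M_s(a,1)^j$. With $s=\tau_*$, put $L_j=M_{b_*}f_j$ and $\xi=\log(L_0L_2/L_1^2)$. Conditioning on the central state gives

$$\Phi(w)=\log\sum_a\mu(a)L_0(a)^{n/r-2q}L_1(a)^{2q}e^{w\xi(a)}. \tag{11}$$

After normalization, the weights multiplying $e^{w\xi(a)}$ tend to $\mu(a)$.

Expanding in $b_*$ gives $\xi(a)=b_*\Gamma_a(\tau_*)+O(b_*^2)$, where

$$\Gamma_a(s)=\sum_{a'\ne a}Q(a,a')\frac{f_0(a')}{f_0(a)}\left(\frac{\varrho(a')}{\varrho(a)}-1\right)^2,\qquad\varrho(a)=\frac{M_s(a,1)}{M_s(a,0)}.$$

The functions $\Gamma_0$ and $\Gamma_1$ are different. Indeed, as $s\to0$ we have $\varrho(0)=\Theta(s)$, so $\Gamma_0(s)=O(s^{r-4})\to0$. Meanwhile the term $a'=0$ of $\Gamma_1(s)$ tends to infinity, and the other terms are nonnegative.

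Each $\Gamma_a-\Gamma_0$ is a quotient of finite sums of real exponentials. As $s\to\infty$ it is bounded, and its denominator has a positive limit. Taking leading terms, there is a $\nu\ge0$, depending only on $Q$ and $r$, such that

$$e^{\nu s}(\Gamma_a(s)-\Gamma_0(s))\to\chi(a),$$

where $\chi(0)=0$ and $\chi$ is not identically zero.

Choose $\eta$ small enough that $b_*e^{\nu\tau_*}\to0$, and put $\theta=b_*e^{-\nu\tau_*}$. Then $\theta\to0$, $\theta\ge n^{-O(1)}$, and $(\xi(a)-\xi(0))/\theta\to\chi(a)$.

The analytic function $\Psi(s)=\log\sum_a\mu(a)e^{s\chi(a)}$ is strictly convex and has at most linear growth, so it is not a polynomial. Choose $q\ge\max(q_0,2)$ with $\Psi^{(q)}(0)\ne0$. Formula (11) defines $\Phi$ for real $w$, and the mean value theorem for differences gives

$$\Delta=\Phi^{(q)}(\tilde w)=\theta^q\bigl(\Psi^{(q)}(0)+o(1)\bigr)$$

for some $\tilde w\in(0,q)$. □

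### Proof of Proposition 5

*The second perturbation.* First pad every constraint to width exactly $q$. To do this, add nonlandmarks of distinct colors from the first $q$ reserved colors, and make one copy of the constraint for each choice of their landmark indices. The cost is unchanged, and there are at most $n^{a+q}$ constraints. Fix also taxa $l'_1,\dots,l'_q$, one from each of the other $q$ reserved colors.

Consider a constraint $\{\sigma(i_s)=j_s\text{ for all }s\in[q]\}$. Let $l_s$ be the landmark with index $j_s$ and the color of $i_s$. For $J\subset[q]$, put

$$Y_J=\{i_1,\dots,i_q\}\cup\{l_s:s\in J\}\cup\{l'_s:s\notin J\}.$$

Only the pairs $i_s,l_s$ can share a cluster. With $J_\sigma=\{s:\sigma(i_s)=j_s\}$, Lemma 11 gives

$$\sum_J(-1)^{q-|J|}\log p_{t_\sigma}(y^{Y_J})=\sum_J(-1)^{q-|J|}\Phi(|J\cap J_\sigma|)=\Delta\,\mathbf 1\bigl[J_\sigma=[q]\bigr]. \tag{12}$$

Let $\Xi$ be the signed measure obtained by placing mass $(-1)^{q-|J|}$ on $y^{Y_J}$, for every constraint and every $J$. Its total mass is zero. Let $P_{\rm u}$ be uniform on the patterns $y^Y$ with $|Y|=2q$, and put

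$$P_2=P_{\rm u}-\operatorname{sign}(\Delta)\,\rho\,\Xi,\qquad\rho=n^{-\lceil a\rceil-3q-1}.$$

This is a probability distribution, because $\rho\,2^qn^{a+q}\le n^{-2q}$.

Define $F_2(t)=\mathbb E_{P_2}\log(p_t/p_0)$. The distribution $P_{\rm u}$ is exchangeable, and $p_0$ is constant on its support. So (12) gives

$$F_2(t_\sigma)=F_2^0-\omega\operatorname{cost}(\sigma),\qquad\omega=\rho|\Delta|,$$

where $F_2^0$ depends on neither $\sigma$ nor the list.

Choose a negative integer power $\omega_0$ of $n$ with $\omega_0\le\omega$. Then choose another such power $\zeta$ with

$$\zeta=o\bigl(\min(\eta^2,\ \kappa\omega_0,\ \kappa b_*^2,\ n^{-c})\bigr).$$

Set $P=(1-\zeta)P_1+\zeta P_2$, $\gamma=\zeta\omega_0$, $\gamma'=\zeta\omega$ and $\epsilon_1=\gamma/100$. For small $\eta$ we have $\mathrm{TV}(P,p_0)\le\eta B+\zeta\le\min(n^{-c},n^{-16})$.

The distribution $P_2$ is an explicit table of polynomial size. We sample $P_1$ by drawing from $p_0$ and accepting with probability $(1+\eta h)/2$, working to polynomially many bits. The exponents, the integer $q$ and the sign of $\Delta$ are constants that can be built into the sampler.

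*The expected log likelihood.* Put $F=(1-\zeta)F_1+\zeta F_2$ and $F_{\max}=\max_\sigma F(t_\sigma)$. On $\mathcal B$, the function $F_2$ is $C$-Lipschitz and bounded by $C$. In particular, $F_{\max}\ge F_*/2-C\zeta>0$.

Let $t\in\mathcal B$. If $F_1(t)<0$, then $F(t)\le C\zeta\le F_{\max}-\gamma$. Otherwise take $\sigma$ from (7) and put $s=\|t-t_\sigma\|$. Then

$$F(t)-F(t_\sigma)\le-\kappa s^2/16+C\zeta s\le4C^2\zeta^2/\kappa\le\epsilon_1 .$$

If $s\ge b_*$, the middle expression is at most $-\kappa b_*^2/32\le-\gamma$. If $s<b_*$, then $t$ displays $\sigma$. Also, $F(t_\sigma)\le F_{\max}-\gamma$ unless $\sigma$ has minimum cost. We conclude that, on $\mathcal B$,

$$F(t)\le\begin{cases}F_{\max}+\epsilon_1&\text{always},\\ F_{\max}-\gamma+\epsilon_1&\text{if $t$ displays no packing of minimum cost.}\end{cases} \tag{13}$$

*Distant trees.* For an arbitrary tree, put $\Lambda_t=\log((p_t+p_0)/(2p_0))$. Then $\log(p_t/p_0)\le2\Lambda_t$ and $|\Lambda_t|=O(n)$. Pinsker's inequality and Lemma 9(b) give

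$$\mathbb E_P\Lambda_t\le-\tfrac\kappa2\min(1,\|t-t_0\|^2)+O\bigl(n\,\mathrm{TV}(P,p_0)\bigr). \tag{14}$$

Outside $\mathcal B$, this is at most $-\kappa/4$.

*Finite samples.* Consider the functions $\Lambda_t$ for all $t$, the functions $\log(p_t/p_0)$ for $t\in\mathcal B$, and $\log p_0$. All are bounded by $O(n)$, and the first two families depend on $p_t$ with Lipschitz constant $e^{O(n)}$.

The curve $s\mapsto M_s$, $s\ge0$, has finite length, and there are at most $(2n)^n$ topologies. These functions therefore have an $(\epsilon_1/3)$-net, in the supremum norm, of size $\exp O(n^2+n\log(1/\epsilon_1))$. Apply Hoeffding's inequality and a union bound. For $k\ge n^{a''}$ with $a''$ large, all their empirical means are within $\epsilon_1$ of their expectations, with probability $1-o(1)$.

Work on this event, and put $\hat F(t)=k^{-1}\log(L(t)/L(t_0))$. By (13) and (14), $\hat F\le F_{\max}+2\epsilon_1$ everywhere. On trees that display no packing of minimum cost, $\hat F\le F_{\max}-\gamma+2\epsilon_1$.

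Within distance $\epsilon_1/C$ of an optimal $t_\sigma$, we have $\hat F\ge F_{\max}-2\epsilon_1$. Since $t_\sigma$ is a clock tree of height $O(\log n)$, Assumption 2 gives this ball prior mass at least $e^{-k\epsilon_1}$, once $a''$ is large enough. Therefore

$$F_{\max}-3\epsilon_1\le k^{-1}\log(Z/L(t_0))\le F_{\max}+2\epsilon_1 .$$

The trees that display no optimal packing have posterior mass at most $e^{-k(\gamma-5\epsilon_1)}=o(1)$. This proves (a).

Finally, $k^{-1}\log L(t_0)$ is within $\epsilon_1$ of $\mathbb E_P\log p_0$. That expectation does not depend on the list, because $p_0$ is constant on the support of $P_2$. This proves (b), with

$$z_*=\mathbb E_P\log p_0+(1-\zeta)F_*+\zeta F_2^0 .\qquad\square$$

### Proof of Proposition 8

Inequality (14) and the net argument hold for any $P$. If $\mathrm{TV}(P,p_0)\le n^{-16}$ and $k\ge n^a$ with $a$ large, they give $\hat F(t)\le-\kappa n^{-4}/4$ whenever $\|t-t_0\|\ge n^{-2}$, with probability $1-o(1)$.

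Within distance $\kappa n^{-4}/(8C)$ of $t_0$, Lemma 9(a) gives $\hat F\ge-\kappa n^{-4}/8$. By Assumption 2, the posterior mass outside the ball of radius $n^{-2}$ is then $o(1)$, again for large $a$.

For each topology, use the single box in which every length is nonnegative and within $n^{-2}$ of its value at $t_0$. On the corresponding complex polydisc, pendant transition probabilities equal $\mu(a')(1+O(n^{-2}))$. Internal transition matrices have row sums 1 and absolute row sums $1+O(n^{-2})$. Hence $p_t(y)=(1+O(1/n))\prod_i\mu(y_i)$ throughout the polydisc.

The Taylor approximation, integration and sampling steps of Appendix 1 now apply with $H=O(k)$ and $\varepsilon=1/n$. They cost $k(\log k)^{O(n)}$ for each of the $(2n-5)!!$ topologies. □
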